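# SUBDIFFERENTIABILITY WITHOUT BANACH SPACES: AN INDEPENDENCE THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assuming Jensen's principle ♦, we construct an infinite-dimensional Montel space which obeys the Brøndsted–Rockafellar theorem, although all bounded sets in the space, in its dual and in their Hausdorff quotients are finite-dimensional. Assuming instead $\mathfrak b<\min(\mathfrak g,\mathfrak s)$, we show that every countable subset of a locally convex space obeying the theorem lies in a continuously embedded Hilbert space. Hence ZFC, if consistent, does not decide whether an infinite-dimensional space obeying the theorem must contain an infinite-dimensional bounded set.

**1. Introduction.** Throughout, $E$ is a real Hausdorff locally convex space, and its dual $E^*$ carries the weak\* topology. We write $\Gamma(E)$ for the set of lower semi-continuous (l.s.c.) convex functions $f:E\to\,]-\infty,\infty]$ which are finite somewhere. The *subgradients* of $f$ at $x$ are the members of

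$$\partial f(x)=\{y\in E^*\mid f(z)\ge f(x)+\langle z-x,y\rangle\text{ for all }z\in E\}.\tag{1.1}$$

Brøndsted and Rockafellar [8], adapting the method of Bishop and Phelps [3], proved that on a Banach space every $f\in\Gamma(E)$ satisfies

$$f(z)=\liminf_{x\to z,\ \partial f(x)\ne\emptyset}f(x)\quad\text{for all }z\in E\tag{A}$$

(with $x=z$ allowed), and

$$f(z)=\sup\{f(x)+\langle z-x,y\rangle\mid x\in E,\ y\in\partial f(x)\}\quad\text{for all }z\in E.\tag{B}$$

Call $E$ a *BR-space* if (A) and (B) hold for every $f\in\Gamma(E)$. It was asked in [8] whether each BR-space is a Banach space "in disguise", that is, in its Mackey topology.

The weak\* dual of a nonreflexive Banach space is a formal exception, by the second half of [8, Theorem 2]. Its subgradients are still produced by a complete norm, however, and the substance of the question is whether they must always have such a source. The published counterexamples suggest that they must. Klee [11] and Peck [13] found closed convex sets without support points in Fréchet spaces, and Klee's set gave the nowhere subdifferentiable function of [8]. Borwein and Tingley [7] studied such sets in normed spaces, and Fonf [9] showed that every incomplete separable normed space contains one. A short recent example is in [16].

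A very weak form of the conjecture, satisfied by Banach spaces and weak\* duals alike, is the following. A set is called infinite-dimensional when its linear span is.

(C) *Every infinite-dimensional BR-space contains an infinite-dimensional bounded set.*

We shall prove that (C) is independent of ZFC, provided ZFC is consistent. Note that (C) concerns all locally convex spaces: it assumes no basis, separability or barrelledness.

Under ♦ we construct an infinite-dimensional separable Montel BR-space on which, in addition, every $\partial f$ is maximal monotone and determines $f$ up to a constant (Theorem 2). Every continuous linear map between this space and a normed space, in either direction, has finite rank. No infinite-dimensional quotient of a closed subspace is a Banach space, or a weak\* dual, in any compatible topology. Thus under ♦ the theorem of [8] can hold in a space with no infinite-dimensional Banach space in it.

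Under $\mathfrak b<\min(\mathfrak g,\mathfrak s)$, on the other hand, every countable subset of a BR-space lies in a continuously embedded Hilbert space (Theorem 3). As a preliminary we show, in ZFC, that $E$ is a BR-space as soon as each $f\in\Gamma(E)$ has a single subgradient (Theorem 1).

Montel spaces whose bounded sets are finite-dimensional were known before; see [1]. The use of ♦ to anticipate an uncountable object at a countable stage is Jensen's [10], and it was applied to Banach spaces by Shelah [15]. The ingredient particular to our problem is Lemma 2. It allows the Hilbert norm used at one stage to be abandoned at the next without losing the subgradients already found.

We leave open whether ZFC alone yields a barrelled BR-space which is not a Banach space. By Theorem 3 it cannot yield one like ours.

**2. One subgradient suffices.** Conjugation, $f^*(y)=\sup_x(\langle x,y\rangle-f(x))$, maps $\Gamma(E)$ onto $\Gamma(E^*)$, and $f^{**}=f$. Moreover

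$$y\in\partial f(x)\iff f(x)+f^*(y)=\langle x,y\rangle\iff x\in\partial f^*(y).\tag{2.1}$$

We denote by $\delta_U$ the function which is $0$ on $U$ and $+\infty$ elsewhere. The mapping $\partial f$ is *maximal monotone* if, whenever $w\notin\partial f(z)$, there are $x$ and $y\in\partial f(x)$ with $\langle x-z,y-w\rangle<0$.

THEOREM 1. *The following conditions on $E$ are equivalent, and they hold for $E$ if and only if they hold for $E^*$:*

(a) *every $f\in\Gamma(E)$ has a subgradient at some point;*

(b) *every $f\in\Gamma(E)$ satisfies* (A);

(c) *every $f\in\Gamma(E)$ satisfies* (B);

(d) *$\partial f$ is maximal monotone for every $f\in\Gamma(E)$.*

PROOF. Each of (b), (c), (d) implies (a), and (a) passes between $E$ and $E^*$ by (2.1). Assume (a).

For $c>\inf f$ put $f_c=f+\delta_{\{f\le c\}}$. If $y\in\partial f_c(x)$, then $x$ minimizes $f-\langle\cdot,y\rangle$ subject to the constraint $f\le c$, which can be satisfied strictly. By the Lagrange multiplier rule, $x$ minimizes $(1+\lambda)f-\langle\cdot,y\rangle$ over $E$ for some $\lambda\ge0$. Hence

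$$y\in\partial f_c(x)\ \Longrightarrow\ y/t\in\partial f(x)\text{ for some }t\ge1.\tag{2.2}$$

Applying (a) to $f_c$, we obtain the following on $E$, and likewise on $E^*$:

(2.3) *If $c>\inf f$, then $f$ has a subgradient at some point where $f\le c$.*

To prove (b), let $f(z)<c$ and let $U$ be a closed convex neighborhood of $z$. By (2.3), $f+\delta_U$ has a subgradient at some $x\in U$ with $f(x)\le c$. Since $\delta_U$ is continuous at $z$, the Moreau–Rockafellar sum rule gives $\partial f(x)\neq\emptyset$. Together with lower semi-continuity, this is (A).

To prove (c), let $c<f(z)$. The infimum of $f^*-\langle z,\cdot\rangle$ is $-f(z)<-c$. By (2.3) there are $y$ and $x\in\partial f^*(y)$ with $\langle z,y\rangle-f^*(y)\ge c$. By (2.1), $y\in\partial f(x)$ and $f(x)+\langle z-x,y\rangle\ge c$.

To prove (d), let $w\notin\partial f(z)$. After translating $f$ and adding an affine function, we may assume that $z=0$, $w=0$ and $\inf f<0<f(0)$. Choose $c$ with $\inf f<c<0$, and put $g=f_c$. Then $\inf g^*=-g(0)=-\infty$, so (2.3) gives $y$ and $x\in\partial g^*(y)$ with $g^*(y)\le0$. Therefore

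$$\langle x,y\rangle=g(x)+g^*(y)\le c<0,$$

and a positive multiple of $y$ lies in $\partial f(x)$ by (2.2). ∎

**3. Hilbert completions of countable pairs.** A *countable pair* $(X,Y)$ consists of two real vector spaces of countably infinite dimension in separated duality. A *frame* consists of Hamel bases $(e_n)$ of $X$ and $(e_n^*)$ of $Y$ which are biorthogonal. Frames exist by a theorem of Mackey [12], whose back-and-forth proof we refine below.

A frame identifies both $X$ and $Y$ with the finitely supported sequences in $\ell^2$. We write $H$ and $H^*$ for the resulting completions of $X$ and $Y$. They are Hilbert spaces, dual to each other.

Say that $S\subseteq X$ has *infinite rank* on a subspace $N\subseteq Y$ if the members of $S$, regarded as linear forms on $N$, span an infinite-dimensional space.

LEMMA 1. *Let $(X,Y)$ be a countable pair. Suppose given countably many nonempty sets $C\subseteq X\times R$, and countably many pairs $(S,N)$ with $S\subseteq X$ of infinite rank on $N\subseteq Y$. Then there is a frame such that:*

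(a) *each $C$ has the same closure in $H\times R$ whether $H$ carries the norm topology or $\sigma(H,Y)$;*

(b) *for each $(S,N)$, some vector in the norm closure of $N$ in $H^*$ is unbounded on $S$.*

*Countably many data of the same kinds with $X$ and $Y$ exchanged can be treated simultaneously.*

PROOF. We build the frame by successive finite extensions. Suppose a biorthogonal system $e_1,\dots,e_n;\ e_1^*,\dots,e_n^*$ has been chosen, and put

$$Px=\sum_{i\le n}\langle x,e_i^*\rangle e_i.$$

In every frame extending the system, $P$ is an orthogonal projection.

Let $x\in X$ and $t>0$. To *absorb $x$ at distance $t$* means the following. If $x=Px$, do nothing. Otherwise put $e_{n+1}=(x-Px)/t$, and choose $e_{n+1}^*\in Y$ which vanishes on $e_1,\dots,e_n$ and equals $1$ on $e_{n+1}$. This is possible because these vectors are linearly independent. The longer system is biorthogonal, its vectors span $x$, and $\|x-Px\|\le t$ in every frame extending it.

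There are countably many tasks, of the three kinds below and their counterparts with $X$ and $Y$ exchanged. We perform them one after another.

(i) Absorb a given member of a fixed Hamel basis of $X$. These tasks and their counterparts ensure that the final system is a frame.

(ii) Suppose given $C$, a positive integer $k$, and rationals $z_1,\dots,z_m,\rho$. Lengthen the system until $n\ge m$, and put $p=(\sum z_ie_i,\rho)$. Choose $(x,r)\in C$ for which $\|(Px,r)-p\|$ is within $1/k$ of its infimum over $C$. Absorb $x$ at distance $1/k$.

Let $q$ belong to the closure of $C$ in the weaker topology. The projection $P$ is continuous for $\sigma(H,Y)$, has norm one, and fixes $\sum z_ie_i$. So the infimum just mentioned is at most $\|q-p\|$, and

$$\operatorname{dist}(p,C)\le\|q-p\|+2/k.$$

This holds for all $k$ and for a dense set of points $p$. Hence $\operatorname{dist}(q,C)=0$, which proves (a).

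(iii) Suppose given $(S,N)$ and $k$. Choose $x\in S$ which, as a form on $N$, is not a combination of $e_1,\dots,e_n$. Some $y\in N$ then vanishes on $e_1,\dots,e_n$ and has $\langle x,y\rangle=k$. Put $e_{n+1}=(x-Px)/k$ and $e_{n+1}^*=y$.

Because of these tasks, $S$ is not uniformly bounded on the unit ball of $N$. The uniform boundedness principle gives (b). ∎

We now describe the information that will be carried from one Hilbert norm to the next. A *couple* $(A,B)$ consists of nonempty sets $A\subseteq X\times R$ and $B\subseteq Y\times R$ such that

$$\langle a,b\rangle\le r+s\quad\text{for all }(a,r)\in A,\ (b,s)\in B.\tag{3.1}$$

In any dual pair extending $(X,Y)$, define

$$\varphi_B(x)=\sup_{(b,s)\in B}(\langle x,b\rangle-s),\qquad \varphi_A(y)=\sup_{(a,r)\in A}(\langle a,y\rangle-r).$$

The couple is *tight* in that pair if

$$\langle x,y\rangle\le\varphi_B(x)+\varphi_A(y)\quad\text{for all }x,y.\tag{3.2}$$

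By (3.1), $A$ lies in the epigraph of $\varphi_B$, so that $\varphi_B$ is finite somewhere and $\varphi_A\le\varphi_B^*$. The same is true with $A$ and $B$ exchanged. Tightness therefore says that $\varphi_A$ and $\varphi_B$ are conjugate to each other. It passes to smaller pairs containing the couple, and to unions of increasing chains of pairs.

LEMMA 2. *Let countably many couples be tight in a countable pair $(X,Y)$. Then the frame of Lemma 1 can be chosen so that all of them are tight in $(H,H^*)$.*

PROOF. For each couple, add to the data of Lemma 1 the sets

$$C=\operatorname{conv}A+(\{0\}\times[0,\infty[),\qquad D=\operatorname{conv}B+(\{0\}\times[0,\infty[).$$

Since $\varphi_B$ is finite somewhere on $X$, the separation theorem shows that the $\sigma(H^*,X)$-closure of $D$ is the epigraph of

$$y\mapsto\sup_{x\in X}(\langle x,y\rangle-\varphi_B(x)).$$

By tightness in $(X,Y)$, this epigraph contains $(y,\varphi_A(y))$ whenever $y\in Y$ and $\varphi_A(y)<\infty$. By Lemma 1(a), that point is a norm limit of points $(b,s)\in D$. For any $x\in H$ these points satisfy $\langle x,b\rangle-s\le\varphi_B(x)$. Passing to the limit, we get (3.2) for $x\in H$ and $y\in Y$.

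Now exchange the two sides. By what was just proved, the $\sigma(H,Y)$-closure of $C$ contains $(x,\varphi_B(x))$ whenever $x\in H$ and $\varphi_B(x)<\infty$. That point is a norm limit of points of $C$, and (3.2) follows for all $y\in H^*$. ∎

**4. A counterexample.** The principle ♦ asserts that there are sets $Z_\alpha\subseteq\alpha$, $\alpha<\omega_1$, such that for each $Z\subseteq\omega_1$ the set $\{\alpha\mid Z\cap\alpha=Z_\alpha\}$ is *stationary*, that is, meets every closed unbounded subset of $\omega_1$. It holds in the constructible universe and implies the continuum hypothesis [10].

THEOREM 2. *Assume ♦. There is an infinite-dimensional separable Montel space $E$, carrying its weak topology, such that:*

(a) *$E$ and $E^*$ are BR-spaces;*

(b) *for every $f\in\Gamma(E)$, the mapping $\partial f$ is maximal monotone and determines $f$ up to an additive constant;*

(c) *every bounded subset of a Hausdorff quotient of $E$ or of $E^*$ is finite-dimensional.*

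PROOF. Let $V$ be the space of finitely supported real functions on $\omega_1\times\mathbb N$, and let $V_\alpha$ consist of those supported in $\alpha\times\mathbb N$. Enumerate $V\times R$ as $\{p_\xi\mid\xi<\omega_1\}$, and put $W_\alpha=\{p_\xi\mid\xi<\alpha\}$.

Coding three sets by one, we obtain from ♦ sets $A_\alpha,B_\alpha,D_\alpha\subseteq W_\alpha$ with this property: for any $A,B,D\subseteq V\times R$, the equations

$$A\cap W_\alpha=A_\alpha,\qquad B\cap W_\alpha=B_\alpha,\qquad D\cap W_\alpha=D_\alpha\tag{4.1}$$

hold for a stationary set of $\alpha$. Let $S_\alpha$ be the projection of $D_\alpha$ on $V$.

*The construction.* For $1\le\alpha<\omega_1$, let $X_\alpha$ and $Y_\alpha$ be two copies of $V_\alpha$. We define pairings, each extending the earlier ones, which make $(X_\alpha,Y_\alpha)$ a countable pair. Call $\alpha$ *active* if $W_\alpha\subseteq V_\alpha\times R$ and $(A_\alpha,B_\alpha)$ is a tight couple in $(X_\alpha,Y_\alpha)$. The inductive hypothesis is:

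(4.2) *For every active $\beta<\alpha$, the couple $(A_\beta,B_\beta)$ is tight in $(X_\alpha,Y_\alpha)$.*

Start with any separated pairing of $X_1$ and $Y_1$. At limit ordinals take unions, which preserves both separation and (4.2).

To pass from $\alpha$ to $\alpha+1$, apply Lemma 2 to the couples $(A_\beta,B_\beta)$ with $\beta\le\alpha$ active. If $\alpha$ is active, put

$$N_\alpha=\{y\in Y_\alpha\mid\langle a,y\rangle=0\text{ for all }(a,r)\in A_\alpha\},$$

and include $(S_\alpha,N_\alpha)$ among the data provided $S_\alpha$ has infinite rank on $N_\alpha$. Do the same with the sides exchanged, using $B_\alpha$ and regarding $S_\alpha$ as a subset of $Y_\alpha$. Let $H_\alpha$ and $H_\alpha^*$ be the resulting completions.

If $\alpha$ is active, the function $h_\alpha=\varphi_{B_\alpha}$ belongs to $\Gamma(H_\alpha)$, and its conjugate is $\varphi_{A_\alpha}$. The set

$$\{(x,y)\in H_\alpha\times H_\alpha^*\mid y\in\partial h_\alpha(x)\}$$

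is nonempty by [8, Theorem 2]. Choose a countable norm-dense subset $G_\alpha$ of it.

Now take subspaces of countable dimension in $H_\alpha$ and $H_\alpha^*$ which contain $X_\alpha$ and $Y_\alpha$ with infinite codimension. If $\alpha$ is active, let them also contain the coordinates of the points of $G_\alpha$ and the vectors supplied by Lemma 1(b). Identify these subspaces with $X_{\alpha+1}$ and $Y_{\alpha+1}$ by linear isomorphisms fixing $X_\alpha$ and $Y_\alpha$. The inherited pairing is separated, because $X_\alpha$ and $Y_\alpha$ are norm-dense. It satisfies (4.2) by Lemma 2.

Finally put $E=\bigcup X_\alpha$ and $F=\bigcup Y_\alpha$, and give $E$ the topology $\sigma(E,F)$. Then $E^*=F$, and $(A_\alpha,B_\alpha)$ is tight in $(E,F)$ for every active $\alpha$.

*Every function is anticipated.* Let $f\in\Gamma(E)$, and let $S\subseteq V$ be countable. We claim that there are arbitrarily large active $\alpha$ with

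$$A_\alpha\subseteq\operatorname{epi}f,\qquad B_\alpha\subseteq\operatorname{epi}f^*,\qquad S_\alpha=S.\tag{4.3}$$

On a finite-dimensional space, the supremum of a family of continuous functions is the supremum of a countable subfamily, by Lindelöf's theorem. Each $X_\beta$ and $Y_\beta$ is a countable union of such spaces. So there are countable sets $A^\beta\subseteq\operatorname{epi}f$ and $B^\beta\subseteq\operatorname{epi}f^*$ with $\varphi_{B^\beta}=f$ on $X_\beta$ and $\varphi_{A^\beta}=f^*$ on $Y_\beta$.

The limit ordinals $\alpha$ for which $W_\alpha\subseteq V_\alpha\times R$, and $W_\alpha$ contains $S\times\{0\}$ and all $A^\beta,B^\beta$ with $\beta<\alpha$, form a closed unbounded set. Arbitrarily large members of it satisfy (4.1) for $A=\operatorname{epi}f$, $B=\operatorname{epi}f^*$, $D=S\times\{0\}$. For these $\alpha$ we have (4.3), and also $\varphi_{B_\alpha}=f$ on $X_\alpha$ and $\varphi_{A_\alpha}=f^*$ on $Y_\alpha$. Fenchel's inequality gives (3.1) and (3.2), so $\alpha$ is active. This proves the claim.

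For such an $\alpha$, (4.3) gives $\varphi_{B_\alpha}\le f$ on $E$ and $\varphi_{A_\alpha}\le f^*$ on $F$. Tightness in $(E,F)$ then gives $\varphi_{B_\alpha}=\varphi_{A_\alpha}^*\ge f^{**}=f$. Consequently

$$f=\varphi_{B_\alpha}\text{ on all of }E,\qquad f^*=\varphi_{A_\alpha}\text{ on all of }F.\tag{4.4}$$

*Proof of* (a) *and* (b). By (4.4), $f=h_\alpha$ on $X_{\alpha+1}$ and $f^*=h_\alpha^*$ on $Y_{\alpha+1}$. By (2.1), the graphs of $\partial f$ and $\partial h_\alpha$ agree on $X_{\alpha+1}\times Y_{\alpha+1}$. In particular the nonempty set $G_\alpha$ lies in the graph of $\partial f$. Theorem 1 now gives (a) and maximal monotonicity.

Fix $y_0\in\partial f(x_0)$ and $z\in E$. Take $\alpha$ as in (4.3), so large that $x_0,z\in X_\alpha$ and $y_0\in Y_\alpha$. Rockafellar's integration theorem [14], applied in the Hilbert space $H_\alpha$, gives

$$h_\alpha(z)-h_\alpha(x_0)=\sup\sum_{i=0}^n\langle x_{i+1}-x_i,y_i\rangle,\tag{4.5}$$

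where $n\ge0$, $x_{n+1}=z$, and $y_i\in\partial h_\alpha(x_i)$ for $1\le i\le n$. By continuity, the pairs $(x_i,y_i)$ with $i\ge1$ may be restricted to $G_\alpha$, and hence to the graph of $\partial f$. On the other hand, by (1.1) no such sum formed from the graph of $\partial f$ exceeds $f(z)-f(x_0)$. Thus $f(z)-f(x_0)$ is the supremum of those sums, and it depends only on $\partial f$.

*Proof of* (c). Let $M$ be a closed subspace of $E$, and suppose that $E/M$ has an infinite-dimensional bounded set. Then some countably infinite $S\subseteq E$ is linearly independent modulo $M$, while every $y\in M^\perp$ is bounded on $S$. For all large $\alpha$, $S$ has infinite rank on $M^\perp\cap Y_\alpha$.

Choose such an active $\alpha$ satisfying (4.3) for $f=\delta_M$. Since $A_\alpha\subseteq M\times[0,\infty[$, we have $N_\alpha\supseteq M^\perp\cap Y_\alpha$. So the construction placed in $Y_{\alpha+1}$ a vector $y$ which is unbounded on $S$ and is a norm limit of members of $N_\alpha$. This $y$ vanishes on $a$ for every $(a,r)\in A_\alpha$, and (4.4) gives $f^*(y)=\varphi_{A_\alpha}(y)\le0$. Hence $y\in M^\perp$, a contradiction. The construction is symmetric, so the same argument applies to $E^*$.

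*The topology of $E$.* By (c), the bounded subsets of $E^*$ are finite-dimensional and therefore equicontinuous. Thus $E$ is barrelled. Its closed bounded sets are finite-dimensional, hence compact, so $E$ is a Montel space. Lastly, take $f=0$ in (4.4). If $y$ vanishes on the first coordinates of the countable set $A_\alpha$, then $f^*(y)\le0$, so $y=0$. These coordinates therefore span a dense subspace, and $E$ is separable. ∎

REMARK. Being barrelled, $E$ carries its Mackey topology. Since this is also its weak topology, $E$ is nuclear, and continuous linear maps from $E$ into normed spaces have finite rank. Maps in the opposite direction have finite rank by (c). A Hausdorff quotient of a closed subspace of $E$ is a subspace of a Hausdorff quotient of $E$, so its bounded sets are finite-dimensional too. This justifies the assertions of §1.

**5. The existence of Hilbert subspaces.** We begin with two consequences of subdifferentiability which need no additional axiom. The second is a locally convex relative of the results on incomplete normed spaces in [7] and [9].

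LEMMA 3. *Let $(d_k)$ be a sequence in a BR-space $E$. There are numbers $\lambda_k>0$ such that $\sum\lambda_k\langle d_k,w\rangle<\infty$ for every $w\in E^*$ which is nonnegative on all but finitely many $d_k$.*

PROOF. The function

$$g(y)=\sum_k2^{-k}\exp(-\langle d_k,y\rangle)$$

belongs to $\Gamma(E^*)$. By Theorem 1 it has a subgradient $x\in E$ at some $y$. Put $\lambda_k=2^{-k}\exp(-\langle d_k,y\rangle)$. For $w$ as in the statement and $t>0$,

$$\langle x,w\rangle\le\frac{g(y+tw)-g(y)}t=\sum_k\lambda_k\frac{\exp(-t\langle d_k,w\rangle)-1}t.$$

Apart from finitely many, the terms are nonpositive and decrease as $t\downarrow0$. Monotone convergence gives $\sum\lambda_k\langle d_k,w\rangle\le-\langle x,w\rangle$. ∎

LEMMA 4. *If $E$ is a BR-space and the sequence $(4^kv_k)$ is bounded, then $\sum v_k$ converges weakly in $E$.*

PROOF. For $m\in[0,1]^{\mathbb N}$, let $Tm$ be the linear form $y\mapsto\sum m_k\langle v_k,y\rangle$ on $E^*$. The affine map $T$ is continuous from the compact cube to the algebraic dual of $E^*$, with the topology of pointwise convergence. For $x\in E$ put

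$$f(x)=\min\Big\{\sum_k2^{-k}(1-m_k)\ \Big|\ Tm=x\Big\},$$

with $\min\emptyset=+\infty$. This function is convex and finite at $0$. Its sublevel sets are traces on $E$ of compact sets, so they are weakly closed. Hence $f\in\Gamma(E)$.

Let $y\in\partial f(x)$, and let $m$ attain the minimum at $x$. If $m_k<1$, then $f(x+tv_k)\le f(x)-2^{-k}t$ for small $t>0$, whence $\langle v_k,y\rangle\le-2^{-k}$. As $(4^kv_k)$ is bounded, this happens for only finitely many $k$. Thus $\sum v_k$ converges weakly to $x+\sum(1-m_k)v_k\in E$. ∎

We use three cardinal characteristics of the continuum; see [4]. Below, "almost" allows finitely many exceptions.

The number $\mathfrak b$ is the least size of a family of sequences which is *unbounded*, in the sense that no single sequence dominates each member almost everywhere. There is an unbounded family $\{g_\xi\mid\xi<\mathfrak b\}$ of positive nondecreasing sequences. By monotonicity it remains unbounded on every infinite subset of $\mathbb N$.

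The number $\mathfrak s$ is the least size of a splitting family. Thus, given fewer than $\mathfrak s$ subsets of an infinite $Z\subseteq\mathbb N$, some infinite $Z'\subseteq Z$ is almost contained in, or almost disjoint from, each of them.

A family of infinite subsets of $\mathbb N$ is *groupwise dense* if it contains every infinite set almost contained in one of its members and if, for each partition of $\mathbb N$ into finite intervals, it contains a union of some of the intervals. The number $\mathfrak g$ is the least number of groupwise dense families with empty intersection.

We need one further fact. Every nonmeager set of reals has size at least $\mathfrak s$. By Bartoszyński's characterization of the least size of a nonmeager set ([2]; see also [4, §5]), it follows that:

(5.1) *Given fewer than $\mathfrak s$ functions from a countable set to $\mathbb N$, some function differs from each of them at almost every point.*

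THEOREM 3. *Assume $\mathfrak b<\min(\mathfrak g,\mathfrak s)$, and let $E$ be a BR-space. Then every countable subset of $E$ lies in the range of a continuous linear injection of a Hilbert space into $E$. The same holds for $E^*$.*

PROOF. By Theorem 1 it suffices to treat $E$. Let $(a_i)$ be a sequence in $E$, and for $y\in E^*$ put

$$y^\#(k)=\max_{i\le k}|\langle a_i,y\rangle|.$$

We shall show that the family of all $y^\#$ is bounded. Suppose that it is not. In three steps we produce an unbounded family which is also positive, contrary to Lemma 3.

*Reduction to $\mathfrak b$ functionals.* Let $\mathcal G_\xi$ consist of the infinite sets $Z$ for which some $y\in E^*$ has $y^\#\ge g_\xi$ almost everywhere on $Z$. This family is groupwise dense. Indeed, let $I_1<I_2<\cdots$ be an interval partition, and put $g'(k)=g_\xi(\max I_{n+1})$ for $k\in I_n$. Some $y^\#$ exceeds $g'$ infinitely often. Being nondecreasing, it exceeds $g_\xi$ on infinitely many whole intervals.

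Since $\mathfrak b<\mathfrak g$, the families $\mathcal G_\xi$ have a common member $Z$. So there are $y_\xi\in E^*$, $\xi<\mathfrak b$, with

$$y_\xi^\#(k)\ge g_\xi(k)\quad\text{for almost all }k\in Z.\tag{5.2}$$

*Replacement of the maximum by a linear form.* Let $p(t)=c\prod(t-z_i)$ be a nonzero polynomial of degree less than $k$. Its coefficients are at most $|c|\prod(1+|z_i|)$ in modulus. If the positive integer $j$ is at distance at least $1/2$ from every root, then $1+|z_i|\le(2j+3)|j-z_i|$. So, with fewer than $k$ exceptional values of $j$, every coefficient of $p$ has modulus at most $(2j+3)^k|p(j)|$.

Apply this to $p(t)=\sum_{i\le k}\langle a_i,y_\xi\rangle t^{i-1}$, and write

$$d(k,j)=(2j+3)^k\sum_{i\le k}j^{\,i-1}a_i.$$

We obtain sets $\Phi_\xi(k)\subseteq\mathbb N$, which we enlarge to exactly $k$ elements, such that

$$|\langle d(k,j),y_\xi\rangle|\ge y_\xi^\#(k)\quad\text{for }j\notin\Phi_\xi(k).\tag{5.3}$$

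(If $p=0$, any set will do.)

For each $k$, identify $\mathbb N$ with $\mathbb N^k$. For $i\le k$, let $u_\xi(k,i)$ be the $i$th coordinate of the $i$th element of $\Phi_\xi(k)$. By (5.1), some $u$ differs from each $u_\xi$ at almost all pairs $(k,i)$. Let $j(k)$ be the integer corresponding to $(u(k,1),\dots,u(k,k))$. Then, for each $\xi$, we have $j(k)\notin\Phi_\xi(k)$ for almost all $k$. Putting $d_k=d(k,j(k))$, we get from (5.2) and (5.3)

$$|\langle d_k,y_\xi\rangle|\ge g_\xi(k)\quad\text{for almost all }k\in Z.$$

*Removal of the signs.* Since $\mathfrak b<\mathfrak s$, there is an infinite $Z'\subseteq Z$ on which each sequence $\langle d_k,y_\xi\rangle$ has almost constant sign. Replacing $y_\xi$ by $-y_\xi$ where necessary, we have

$$\langle d_k,y_\xi\rangle\ge g_\xi(k)\quad\text{for almost all }k\in Z'.$$

Lemma 3, applied to $(d_k)_{k\in Z'}$, now gives numbers $\lambda_k>0$ such that every $g_\xi$ is at most $1/\lambda_k$ for almost all $k\in Z'$. This contradicts the unboundedness of the $g_\xi$ on $Z'$.

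Hence some positive sequence $h$ dominates every $y^\#$ almost everywhere. The vectors $b_k=a_k/h(k)$ form a weakly bounded, and therefore bounded, set. By Lemma 4, the formula

$$J\mu=\sum_k4^{-k}\mu_kb_k$$

defines a linear map $J:\ell^2\to E$. It sends the unit ball to a bounded set, so it is continuous, and its range contains every $a_k$. Its restriction to the orthogonal complement of its kernel is the required injection. ∎

**6. Main theorem.** It remains to combine the two sides.

THEOREM 4. *If ZFC is consistent, it neither proves nor refutes* (C). *The same is true of the statement that every barrelled BR-space carrying its weak topology is a Banach space.*

PROOF. Both statements fail under ♦, by Theorem 2.

In the countable support model of Blass and Shelah [6], some free ultrafilter on $\mathbb N$ is generated by $\aleph_1$ sets, while $\mathfrak s=\aleph_2$. In the same model $\mathfrak g=\aleph_2$ [5]. Since $\mathfrak b$ is at most the size of any base of a free ultrafilter [4], the hypothesis of Theorem 3 holds there.

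Let $E$ be an infinite-dimensional BR-space in that model. Applying Theorem 3 to linearly independent sequences, we find infinite-dimensional bounded sets in both $E$ and $E^*$. The first gives (C). If $E$ is barrelled, the second is equicontinuous, so $E$ does not carry its weak topology. Thus a barrelled BR-space with its weak topology is finite-dimensional in that model, and in particular is a Banach space. ∎
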